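# Convex Multi-Class Labeling of Planar Images at Rate O(1/N²) for Arbitrary Label Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

Lellmann, Becker and Schnörr showed that the relaxed multi-class labeling problem with Euclidean label distances can be solved with a certified error of $O(1/N)$ after $N$ iterations. We obtain the rate $O(1/N^2)$, with the same kind of certificate, for a class of regularizers that contains theirs and the tight local relaxation of every label metric. Each iteration solves a weighted least squares problem, and the weights change only $O(\log N)$ times. On a two-dimensional grid with $n$ pixels, a duality gap of $\eta$ per pixel, in units of the largest label distance, costs $O(n\eta^{-1/2}\log(2/\eta))$ arithmetic operations instead of $O(n/\eta)$. The constant is polynomial in the number of labels and is independent of the metric and the data. For the regularizers of Lellmann, Becker and Schnörr with a fixed number of labels, the bound holds in every fixed dimension, in expectation and up to a polylogarithmic factor in $n$.

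## 1. Introduction

### 1.1. Overview and Motivation

Let $\Omega=\{1,\dots,n_1\}\times\dots\times\{1,\dots,n_d\}$ be a grid of $n$ pixels, each of which is to receive one of $l$ labels. The usual convex relaxation replaces labels by points of the unit simplex $\Delta_l$ and asks for

$$\min_{u\in\mathcal C} f(u),\qquad f(u):=\underbrace{\langle u,s\rangle}_{\text{data term}}+\underbrace{\sum_{x\in\Omega}\Psi(\nabla u(x))}_{\text{regularizer }J(u)},\tag{1}$$

where $\mathcal C:=\{u:\Omega\to\Delta_l\}$. The local costs $s$ are arbitrary. The seminorm $\Psi$ charges an interface between labels $i$ and $j$ according to a metric $\rho(i,j)$, whose largest value we denote by $D$.

Lellmann, Becker and Schnörr [19] represent Euclidean metrics by the regularizer $\mathrm{TV}_A$, for which $\Psi(z)=\|zA^\top\|$. Their Proposition 4 states that $N$ steps of Nesterov's method [24] give a feasible primal-dual pair with gap $O(n\sqrt d\,\|A\|/N)$. For a fixed label set, a gap of $\varepsilon=\eta nD$ therefore takes $O(1/\eta)$ iterations and $O(n/\eta)$ operations.

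We reduce $1/\eta$ to its square root. The objective in (1) is neither smooth nor strongly convex, and our class contains linear programs, so the usual acceleration results do not apply. We use only the fact that each term of the objective is bounded on the feasible set.

### 1.2. Related Work

*Regularizers.* Extending [3], Lellmann and Schnörr [21] showed that every metric is represented exactly by a local envelope regularizer. Its anisotropic counterpart is the metric labeling linear program [17, 5]. Rounding bounds for the continuous model are given in [20]. We take these relaxations as given and study the cost of solving them.

*First-order methods.* The primal-dual method [4] and the alternating direction method of multipliers (ADMM) [10, 13] have the same rate $O(1/N)$ as Nesterov's method. So does the recent multigrid method [12]. This rate is optimal for general bilinear problems in the first-order oracle model [25].

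Nonlocal preconditioning is known to improve the dependence on $n$. For scalar denoising, [15] needs $O(\varepsilon^{-3/2})$ iterations independently of the grid. For relative error $\varepsilon$, the grouped least squares method [7] scales as $\varepsilon^{-8/3}$, and the flow method [26] as $\varepsilon^{-1}$.

*High-accuracy methods.* Anisotropic problems with two labels or with the linear distance are minimum cut problems [14], and can be solved exactly in almost linear time [6]. We do not improve on these cases. For general linear programs with the separator structure of a planar grid, the best bound we know is $\tilde O(n^{3/2})$ [9]. Applying it to independent tiles of side $1/\eta$ gives $\tilde O(n/\eta)$ again.

*Ingredients.* ADMM was combined with a decreasing barrier parameter in [22]. Rescaling a first-order method with information from the central path is studied in [27], and adaptive reconditioning for graph total variation in [28]. Our weights are of the type used in iteratively reweighted least squares. A related trade-off between iteration count and additive error underlies the unit capacity flow algorithms [16, 1], which use nonquadratic flow subproblems. Our planar linear solver combines the decay estimate of [8], restricted additive Schwarz [2] and nested dissection [11, 23]. In higher dimensions we use [18].

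### 1.3. Contribution

We prove two results.

- For every regularizer of the form (2) below, a restarted and reweighted ADMM produces a feasible primal-dual pair with gap $O(nD/N^2)$, for fixed $d$ and a fixed size of the local representation (section 3, Prop. 4). Each iteration solves one linear system. The desired accuracy is the only parameter.
- The amortized cost of an iteration is nearly linear in $n$ in two cases: for all these regularizers if $d=2$, and for $\mathrm{TV}_A$ in any fixed dimension, including rank deficient $A$ (section 4, Thm. 1).

For $d=2$ and fixed $l$, the operation counts compare as follows.

| Method | Gap $\eta nD$ | Case $\eta=n^{-1/2}$ |
|---|---|---|
| First-order [19, 4] | $O(n/\eta)$ | $O(n^{3/2})$ |
| Interior point, for linear programs [9] | $\tilde O(n^{3/2})$ | $\tilde O(n^{3/2})$ |
| Thm. 1 | $O(n\eta^{-1/2}\log(2/\eta))$ | $O(n^{5/4}\log n)$ |

The new bound is smaller than both earlier ones by a power of $n$ whenever $\eta=n^{-c}$ with $0<c<1$. We also show that, on sufficiently large grids, deterministic methods which only exchange information between neighboring pixels need $\Omega(1/\eta)$ iterations (Prop. 7).

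All results concern the discretized relaxed problem and additive error. We count exact real operations, including square roots.

### 1.4. Notation

The unit vectors of $\mathbb R^l$ are $e^1,\dots,e^l$. We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_1$ for the sum of absolute entries, and $t_+:=\max\{t,0\}$. The rows of $\nabla u(x)\in\mathbb R^{d\times l}$ are the forward differences at $x$, set to zero where the neighbor lies outside $\Omega$. Distances between pixels are measured in the maximum norm. Superscripts in parentheses count iterations.

## 2. Convex Functionals as Sums of Norms

### 2.1. A Family of Regularizers

Let $\mathcal W=\mathbb R^{k_1}\times\dots\times\mathbb R^{k_r}$, let $\mathcal V\subseteq\mathcal W$ be a linear subspace, and let $P:\mathbb R^{d\times l}\to\mathcal W$ be linear. Put $\mathcal D_{\rm loc}:=\{v\in\mathcal V:\|v_a\|\le1,\ a=1,\dots,r\}$. We consider

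$$\Psi(z):=\max_{v\in\mathcal D_{\rm loc}}\langle v,Pz\rangle=\min_{\pi\in\mathcal V^\perp}\sum_{a=1}^r\|(Pz+\pi)_a\|.\tag{2}$$

The two expressions agree by the Hahn–Banach theorem. We only evaluate $\Psi$ on matrices whose columns $z^1,\dots,z^l$ sum to zero. The family contains the following cases.

- The regularizer $\mathrm{TV}_A$ of [19], with $r=1$, $\mathcal V=\mathcal W$ and $Pz=zA^\top$.
- The *envelope regularizer* [3, 21] of an arbitrary metric,
$$\Psi(z)=\max\Big\{\sum_i\langle v^i,z^i\rangle:\ \|v^i-v^j\|\le\rho(i,j)\text{ for all }i,j\Big\}.$$
Here there is one block for each pair $i<j$, and $\mathcal V$ consists of the families $((v^i-v^j)/\rho(i,j))_{i<j}$. We set $(Pz)_{il}=\rho(i,l)z^i$ for $i<l$, and all other blocks of $Pz$ to zero.
- The *metric labeling linear program* [5] on the grid, obtained by splitting each of these blocks into $d$ scalars.
- The *Potts regularizer* $\frac12\sum_i\|z^i\|$ of [29], with $r=l$.

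In general, $D>0$ denotes a bound on $\Psi(\nu(e^i-e^j)^\top)$ for all labels $i,j$ and coordinate unit vectors $\nu\in\mathbb R^d$. In the examples it is the largest label distance. A vector with zero sum is a nonnegative combination of differences $e^i-e^j$ whose total weight is half its 1-norm. Hence

$$\Psi(z)\le\tfrac D2\|z\|_1.\tag{3}$$

With $\mathcal D:=\prod_x\mathcal D_{\rm loc}$, the saddle function and the dual objective are

$$g(u,v):=\langle u,s\rangle+\sum_x\langle v(x),P\nabla u(x)\rangle,\qquad f_d(v):=\min_{u\in\mathcal C}g(u,v).$$

Every $v\in\mathcal D$ satisfies $f_d(v)\le\min_{\mathcal C}f$, and $f_d(v)$ is a sum of pixelwise minima.

### 2.2. Removing the Constraints

Subtracting $\min_is_i(x)$ at each pixel leaves all duality gaps unchanged. Dividing $s$ and $P$ by $3dD$ divides them by $3dD$. We work with the resulting normalization

$$\min_is_i(x)=0,\qquad dD=\tfrac13,\tag{4}$$

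and undo it in Prop. 4 and Thm. 1. Define $\tilde s_i(x):=\min\{s_i(x),\frac23\}$ and $c_i(x):=\tilde s_i(x)+\frac13\in[\frac13,1]$.

Our unknown is $y=(u-e^l,\pi)$. Here $u(x)\in\mathbb R^l$ has sum one but may have negative entries, and $\pi(x)\in\mathcal V^\perp$. Thus $y$ ranges over a linear space. Set

$$\varphi(y):=\sum_{x,i}|c_i(x)u_i(x)|+\sum_{x,a}\|(P\nabla u(x)+\pi(x))_a\|=:\sum_{j=1}^K\|B_jy-b_j\|,\tag{5}$$

where $K=n(l+r)$. The stacked linear map $B$ is injective, and $\|b_j\|\le1$. Let

$$Y:=\{y:\|B_jy-b_j\|\le1\text{ for all }j\}.$$

A dual vector $V=(V_j)_{j\le K}$ is *admissible* if, at every pixel $x$, its $r$ blocks belonging to the second sum in (5) form an element $V(x)$ of $\mathcal V$.

**Proposition 1** *Let $V$ be admissible, and suppose that*

$$\varphi(y)+\sum_j(\|V_j\|-1)_+\le\langle V,By'-b\rangle+\gamma\qquad\text{for all }y'\in Y.\tag{6}$$

*Then pixelwise operations on $y$ and $V$ give $u^\circ\in\mathcal C$ and $v^\circ\in\mathcal D$ with $f(u^\circ)-f_d(v^\circ)\le\gamma$.*

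The proof is in the Appendix.

## 3. Optimization

### 3.1. Restarted and Reweighted ADMM

Alg. 1 proceeds in stages. Each stage applies ADMM to a smoothed version of (5), with one penalty weight $\tau_j$ per block. We write $\tau$ for the corresponding diagonal operator and put

$$\|z\|_\tau^2:=\sum_j\tau_j\|z_j\|^2,\qquad H:=B^\top\tau B,\qquad\|y\|_H:=\|By\|_\tau.$$

Consider a least squares problem $\min_y\|By-a\|_\tau^2$ with exact solution $y^*$. We call $y$ a *$\delta$-accurate solution* if $\|y-y^*\|_H\le\delta\|y^*\|_H$ and the $\pi$-part of $y$ is optimal for its $u$-part. The second condition is a separate small problem at each pixel.

---

**Algorithm 1** Reweighted Multi-Class Labeling

**Input:** number of stages $I\ge1$. **Output:** $y$, $V$.

Set $\delta\leftarrow10^{-4}\,2^{-5I/2}$, $y\leftarrow0$, $V\leftarrow0$, and $m_j\leftarrow1$ for all $j$.

For $\mu=1,\frac12,\dots,2^{-(I-1)}$:

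1. Set $T\leftarrow\lceil2/\sqrt\mu\rceil$, $\alpha\leftarrow1/(T\sqrt\mu)$ and $\tau_j\leftarrow\sqrt\mu\,(1+1/m_j)$.
2. Set $p^{(0)}\leftarrow0$ and $\lambda_j^{(0)}\leftarrow(B_jy-b_j)/m_j$.
3. For $k=1,\dots,T$:
   - Let $y^{(k)}$ be a $\delta$-accurate solution for $a=b+p^{(k-1)}-\tau^{-1}\lambda^{(k-1)}$.
   - Set $z^{(k)}\leftarrow By^{(k)}-b$ and $q^{(k)}\leftarrow\lambda^{(k-1)}+\tau(z^{(k)}-p^{(k-1)})$.
   - For each $j$, let $p_j^{(k)}$ be the solution $p$ of
   $$\frac p{\mu+\|p\|}+\tau_jp=\lambda_j^{(k-1)}+\tau_jz_j^{(k)}.\tag{7}$$
   - Set $m_j^{(k)}\leftarrow\mu+\|p_j^{(k)}\|$ and $\lambda_j^{(k)}\leftarrow p_j^{(k)}/m_j^{(k)}$.
4. With bars denoting averages over $k=1,\dots,T$, set
$$(y,m,V)\leftarrow\frac{(\bar y,\bar m,\bar q)+\alpha\,(y,m,V)}{1+\alpha}.$$

---

Equation (7) has a closed form solution. If $\omega$ is its right-hand side, then $p$ is a nonnegative multiple of $\omega$, and $\|p\|$ is the nonnegative root of $\tau_jt^2+(1+\tau_j\mu-\|\omega\|)t-\mu\|\omega\|$. Note also that $\alpha\le\frac12$ and $T\le3/\sqrt\mu$.

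The weights are motivated by the identity $m_j^{(k)}(1-\|\lambda_j^{(k)}\|)=\mu$. A block with small $m_j$ has a multiplier well inside the unit ball, which indicates that its optimal residual is small. A block with large $m_j$ has a large residual, which indicates the direction of its optimal multiplier. The weight $\tau_j$ restrains whichever of the two variables is better known.

### 3.2. Analysis of One Stage

At the start of the stage with parameter $\mu$, we will have

$$\|B_jy-b_j\|\le m_j\quad\text{and}\quad m_j\ge\mu\qquad\text{for all }j.\tag{8}$$

This holds initially. It implies $\|\lambda_j^{(k)}\|\le1$ for $k=0,\dots,T$, and

$$\sqrt\mu\le\tau_j\le2/\sqrt\mu.\tag{9}$$

Exact least squares solutions would give $B^\top q^{(k)}=0$. The next statement bounds the effect of inexactness.

**Proposition 2** *Assume (8). Then each $q^{(k)}$ is admissible, and*
$$|\langle q^{(k)},By'\rangle|\le\tfrac14\,2^{-I}K\qquad\text{for all }y'\in Y\cup\{y^{(k)}\}.$$

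The proof is in the Appendix.

For $m>0$ let $h(z,m):=\frac12(m+\|z\|^2/m)$. This function is jointly convex and positively homogeneous, and $h(z,m)\ge\|z\|$. We measure progress by

$$\Theta_\mu(y,m,V):=\sum_jh(B_jy-b_j,m_j)+\sum_j\Big(\|V_j\|-1+\frac\mu{m_j}\Big)_++\langle V,b\rangle.\tag{10}$$

This is a duality gap for (5) in which the weights $m_j$ enter both sides. Large weights are penalized in the first sum and small weights in the second. The following inequality is the central step.

**Proposition 3** *Assume (8), and let $(y^+,m^+,V^+)$ be the result of the stage. Then $(y^+,m^+)$ satisfies (8), and*

$$(1+\alpha)\,\Theta_{\mu/2}(y^+,m^+,V^+)\le\alpha\,\Theta_\mu(y,m,V)+\Big(\frac54+\frac\alpha2\Big)\mu K.\tag{11}$$

The proof is in the Appendix.

### 3.3. Optimality Bound

**Proposition 4** *Let $\Psi$ have the form (2), with any $d$ and $s$. Alg. 1 performs $N\le8\cdot2^{I/2}$ iterations in total. Its output yields $u^\circ\in\mathcal C$ and $v^\circ\in\mathcal D$ such that, in the original scaling,*

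$$f(u^\circ)-\min_{\mathcal C}f\le f(u^\circ)-f_d(v^\circ)\le21\,d(l+r)\,nD\,2^{-I}\le\frac{1344\,d(l+r)\,nD}{N^2}.\tag{12}$$

**Proof** We have $N\le\sum_{i<I}3\cdot2^{i/2}\le8\cdot2^{I/2}$.

Initially $\Theta_1\le K$. Suppose that $\Theta_\mu\le6\mu K$ at the start of a stage. Since $\alpha\le\frac12$, the right-hand side of (11) is at most
$$\Big(\frac{13}2\alpha+\frac54\Big)\mu K\le3(1+\alpha)\mu K.$$
Hence $\Theta_{\mu/2}\le6(\mu/2)K$ after the stage. By induction, the output satisfies
$$\varphi(y)+\sum_j(\|V_j\|-1)_++\langle V,b\rangle\le6\cdot2^{-I}K.$$

The vector $V$ is a convex combination of zero and the $q^{(k)}$ of all stages. By Prop. 2 it is admissible, and $\langle V,By'\rangle\ge-\frac14\,2^{-I}K$ on $Y$. Thus (6) holds with $\gamma=7\cdot2^{-I}K$. Apply Prop. 1 and multiply by $3dD$. □

## 4. Complexity

To turn (12) into a bound on the running time, we must solve the least squares problems quickly. Fix a stage and eliminate $\pi$ exactly at each pixel. This leaves a system for $\xi=u-e^l$, whose values lie in the zero-sum subspace of $\mathbb R^l$. We use orthonormal coordinates on this subspace. The matrix $G$ of the system is given by

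$$\langle\xi,G\xi\rangle=\sum_{x,i}\tau_{x,i}\,c_i(x)^2\xi_i(x)^2+\sum_x\min_{\pi\in\mathcal V^\perp}\sum_a\tau_{x,a}\|(P\nabla\xi(x)+\pi)_a\|^2.\tag{13}$$

As $G$ is a Schur complement of $H$, exact back substitution gives $\|y-y^*\|_H=\|\xi-\xi^*\|_G$, and we also have $\|\xi^*\|_G\le\|y^*\|_H$. It therefore suffices to solve systems in $G$ to relative accuracy $\delta$ in the $G$-norm.

The matrix $G$ couples only pixels at distance at most one. By (2) and (9), the minimum in (13) is at most $(2/\sqrt\mu)\Psi(\nabla\xi(x))^2$. By (3) and (4),
$$\sum_x\Psi(\nabla\xi(x))^2\le\frac{D^2dl}4\|\nabla\xi\|^2\le D^2d^2l\,\|\xi\|^2=\frac l9\|\xi\|^2.$$
So the spectrum of $G$ lies in $[\sigma,\kappa\sigma]$, where

$$\sigma:=\sqrt\mu/9,\qquad\kappa:=(18+2l)/\mu.\tag{14}$$

The standard bound for conjugate gradients is of order $\mu^{-1/2}$ steps per system, which would cancel our gain. However, all $T$ systems of a stage have the same matrix.

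### 4.1. Planar Grids with Arbitrary Distances

We use nested dissection [11, 23] in the following form. Consider a positive definite block matrix on a planar rectangle of $n'$ pixels, with blocks of size at most $l$, which couples only pixels at distance at most one. After reordering, its Cholesky factor has $O(l^2n'\log(2n'))$ nonzero entries and can be computed in $O(l^3n'^{3/2})$ operations.

By (14), it is enough to factor $G$ on overlapping tiles of side about $\mu^{-1/2}$. The setup cost per pixel is then comparable to the length of the stage.

**Proposition 5** *Let $d=2$ and $\beta:=\lceil\frac12\sqrt\kappa\,\ln(8\kappa/\delta)\rceil$. After a setup of $O(l^3n\beta)$ operations, any system in $G$ can be solved to relative accuracy $\delta$ in the $G$-norm with $O(l^2n\log(2\beta))$ operations.*

The proof is in the Appendix.

### 4.2. Euclidean Distances in Any Dimension

A symmetric block matrix $M$ is *block diagonally dominant* if $M_{xx}\succeq\big(\sum_{x'\ne x}\|M_{xx'}\|_{\rm op}\big)\mathrm{Id}$ for all $x$. Kyng et al. [18] give a randomized solver for such matrices. For fixed block size and $E$ nonzero blocks, it reaches relative accuracy $\delta$ in the $M$-norm with high probability, in time $O(E\log^{O(1)}(2E)\log(1/\delta))$.

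**Proposition 6** *Let $J=\mathrm{TV}_A$, with $d$ and the dimensions of $A$ fixed. Any system in $G$ can be solved to relative accuracy $\delta$ in the $G$-norm in expected time $O(n\log^{O(1)}(2n)\log(\kappa/\delta))$.*

**Proof** Here $\mathcal V^\perp=\{0\}$. The second sum in (13) is $\sum\tau_x\|A\xi(x')-A\xi(x)\|^2$, taken over all pixels $x$ and their forward neighbors $x'$.

Split the zero-sum subspace into its intersection with $\ker A$ and a complement. On the complement, use the coordinates of $A\xi(x)$ in an orthonormal basis of the image. The kernel components occur only in the first sum of (13), so they can be eliminated exactly at each pixel. As before, back substitution preserves the error in the energy norm.

The remaining matrix is the Kronecker product of a weighted graph Laplacian with an identity matrix, plus a positive definite block diagonal matrix. It is block diagonally dominant and has $O(n)$ nonzero blocks.

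Apply [18] with accuracy $\delta/\kappa$. Accept the result if the relative Euclidean residual of the system in $G$ is at most $\delta/\sqrt\kappa$, and repeat otherwise. By (14), every successful run is accepted, and every accepted result has accuracy $\delta$. □

### 4.3. Total Cost

**Theorem 1** *Let $\Psi$ have the form (2), let $s$ be arbitrary, and let $0<\eta\le1$. With at most $52\sqrt{d(l+r)/\eta}$ iterations of Alg. 1, one obtains $u^\circ\in\mathcal C$ and $v^\circ\in\mathcal D$ such that*
$$f(u^\circ)-f_d(v^\circ)\le\eta\,nD.$$

1. *If $d=2$, this takes $O(n\,\eta^{-1/2}\log(2/\eta))$ operations, deterministically. The constant is bounded by a polynomial in $l$ and $\dim\mathcal W$ alone.*
2. *If $J=\mathrm{TV}_A$, this takes $O(n\,\eta^{-1/2}\log(2/\eta)\log^{O(1)}(2n))$ operations in expectation, for any $d$. The constant depends only on $d$ and the dimensions of $A$.*

**Proof** Take $I=\lceil\log_2(21d(l+r)/\eta)\rceil$ in Prop. 4. Then $2^I\le42\,d(l+r)/\eta$, and the iteration bound follows from $8\sqrt{42}<52$.

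Apart from the solves with $G$, each iteration consists of pixelwise operations whose cost is polynomial in $d$, $l$ and $\dim\mathcal W$. The same holds for assembling $G$. Moreover $\log(\kappa/\delta)=O(I)$.

For $d=2$ we have $\beta=O(\sqrt{l/\mu}\,I)$. By Prop. 5, the setup and all $T$ solves of a stage together cost $O(n\mu^{-1/2}I)$, up to a polynomial in $l$. Summing over the stages gives $O(n2^{I/2}I)$, which proves the first claim. The second follows from Prop. 6. □

In particular, the first claim covers the envelope regularizer and the metric labeling linear program for every metric, with $\dim\mathcal W=l(l-1)$. The ratio between the largest and smallest label distance does not enter.

### 4.4. Comparison with Local Methods

Call a deterministic method *$t$-local* if, for a fixed grid and regularizer, its output $u(x)\in\Delta_l$ depends only on the data within distance $t$ of $x$. Running the method of [19] or [4] for $N$ iterations, with step sizes and initial values independent of $s$, is $O(N)$-local.

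**Proposition 7** *Let $d=l=2$, let $\Psi(\nu(e^1-e^2)^\top)=\|\nu\|$, and let $n_1\ge2t+2$. For every $t$-local method there is a data term on which its output satisfies $f(u)-\min_{\mathcal C}f\ge n/(8t+8)$.*

**Proof** Call $x$ a seed if $x_1\equiv1\pmod{2t+2}$. In instance $i\in\{1,2\}$, let the label other than $i$ cost 1 at the seeds, and let all other costs be zero. Both instances have minimum zero.

A pixel $x$ with $x_1\equiv t+2\pmod{2t+2}$ has no seed within distance $t$, so it receives the same value $u(x)$ in both instances. Consider the row segment from the preceding seed to $x$. By the triangle inequality, it contributes at least $u_2(x)$ to the first objective and at least $u_1(x)$ to the second. These contributions sum to one.

The segments are disjoint, and there are at least $n_2\lfloor n_1/(2t+2)\rfloor\ge n/(4t+4)$ of them. One of the two objectives is therefore at least $n/(8t+8)$. □

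So the order $1/\eta$ in [19] is sharp for that method, and the nonlocal solves in Alg. 1 are essential.

## 5. Conclusion and Future Work

Reweighting ADMM a logarithmic number of times improves the certified rate for relaxed multi-class labeling from $O(1/N)$ to $O(1/N^2)$. Up to logarithmic factors, the gain carries over to the running time on planar grids for every label metric, and in any fixed dimension for $\mathrm{TV}_A$.

For general metrics in dimension $d\ge3$, we have proved the iteration bound but no better running time. It is also open whether the factor $nD$ in (12) can be replaced by the regularization energy of a minimizer. The constants have not been optimized, and the practical performance of the method remains to be tested.

## 6. Appendix

**Proof of Proposition 1.** By (3) and (4), we have $\Psi(\nabla u'(x))\le\frac13$ for $u'\in\mathcal C$. Each pixel enters at most $2d$ differences, so any field $\xi$ with zero sum at every pixel satisfies

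$$J(\xi)\le\tfrac13\|\xi\|_1.\tag{15}$$

*Primal point.* Write $y=(u-e^l,\pi)$ and put $\hat u(x):=u(x)_+/\|u(x)_+\|_1\in\Delta_l$. Since $u(x)$ has sum one, we have $\hat u_i(x)\le|u_i(x)|$ and $\|\hat u(x)-u(x)\|_1=\|u(x)\|_1-1$. Using (15) and then (2),
$$\langle\hat u,\tilde s\rangle+J(\hat u)\le\sum_{x,i}\tilde s_i(x)|u_i(x)|+J(u)+\tfrac13(\|u\|_1-n)\le\varphi(y)-\frac n3.$$

Now move all mass on labels with $s_i(x)>\frac23$ to a label of cost zero at the same pixel, and call the result $u^\circ$. If the total mass moved is $t$, the term $\langle\cdot,\tilde s\rangle$ decreases by $2t/3$. By (15), $J$ increases by at most $2t/3$. Since $\langle u^\circ,s\rangle=\langle u^\circ,\tilde s\rangle$, we get

$$f(u^\circ)\le\varphi(y)-n/3.\tag{16}$$

*Dual point.* Put $\theta(x):=\max\{1,\max_a\|V_a(x)\|\}$ and $v^\circ(x):=V(x)/\theta(x)$. Admissibility gives $v^\circ\in\mathcal D$.

Let $u'\in\mathcal C$, and choose $\pi'(x)$ attaining the minimum in (2) for $\nabla u'(x)$. Then $y':=(u'-e^l,\pi')$ lies in $Y$. For a block $j=(x,i)$ of the first sum in (5), we have $0\le c_i(x)u'_i(x)\le1$, and hence
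$$V_j\,c_i(x)u'_i(x)\le c_i(x)u'_i(x)+(|V_j|-1)_+.$$
The remaining blocks at $x$ satisfy $\langle V(x),\pi'(x)\rangle=0$. Together they contribute
$$\theta(x)\langle v^\circ(x),P\nabla u'(x)\rangle\le\langle v^\circ(x),P\nabla u'(x)\rangle+\tfrac13(\theta(x)-1),$$
and $\theta(x)-1\le\sum_a(\|V_a(x)\|-1)_+$. Summing and using $\tilde s\le s$ gives
$$\langle V,By'-b\rangle-\sum_j(\|V_j\|-1)_+\le g(u',v^\circ)+n/3.$$
With (6) and (16), this yields $f(u^\circ)\le g(u',v^\circ)+\gamma$. Minimize over $u'$. □

**Proof of Proposition 2.** We have $q^{(k)}=\tau(By^{(k)}-a)$. Optimality of the $\pi$-part says that $q^{(k)}(x)$ is orthogonal to $\mathcal V^\perp$, which is admissibility.

Let $y^*$ be the exact solution in step $k$. Then $B^\top q^{(k)}=H(y^{(k)}-y^*)$, so

$$|\langle q^{(k)},By'\rangle|\le\delta\,\|y^*\|_H\,\|y'\|_H.\tag{17}$$

Put $R:=(2K/\sqrt\mu)^{1/2}$. By (9), $\|b\|_\tau\le R$ and $\|\tau^{-1}\lambda^{(k)}\|_\tau\le R$, and $\|y'\|_H\le2R$ for $y'\in Y$.

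Let $S_k:=\|p^{(k)}\|_\tau+2R$. Since $By^*$ is the $\tau$-orthogonal projection of $a$ onto the range of $B$, we have $\|y^*\|_H\le S_{k-1}$, and so $\|y^{(k)}\|_H\le(1+\delta)S_{k-1}$. Equation (7) gives $\|p_j^{(k)}\|\le\|z_j^{(k)}+\lambda_j^{(k-1)}/\tau_j\|$. Therefore
$$S_k\le(1+\delta)S_{k-1}+4R,\qquad S_0=2R,$$
and $S_k\le(1+\delta)^k(4k+2)R$.

As $\delta T\le1$, both norms in (17) are at most $11TR$. Using $T\le3/\sqrt\mu$ and $\mu\ge2^{-I}$, the right-hand side of (17) is at most
$$121\,\delta T^2R^2\le2178\,\delta K\mu^{-3/2}\le\tfrac14\,2^{-I}K.\qquad\square$$

**Proof of Proposition 3.** Fix a block and omit its index. Write $z=B_jy-b_j$ and $z^+=B_jy^+-b_j$, and put $w:=m/(1+m)<m$. Then
$$z=m\lambda^{(0)},\qquad\frac1{T\tau}=\alpha w,\qquad\frac\tau T=\frac{\alpha\mu}w.$$
We will see that the quantity
$$X:=\frac{\alpha\mu}{2w}\|p^{(T)}\|^2$$
enters the primal and dual estimates with opposite signs.

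*Identities for the iteration.* Equation (7) reads $\lambda^{(k)}+\tau p^{(k)}=\lambda^{(k-1)}+\tau z^{(k)}$. Hence

$$z^{(k)}=p^{(k)}+\frac{\lambda^{(k)}-\lambda^{(k-1)}}\tau,\qquad q^{(k)}=\lambda^{(k)}+\tau(p^{(k)}-p^{(k-1)}).\tag{18}$$

Averaging and using $p^{(0)}=0$ gives

$$\bar z=\bar p+\alpha w(\lambda^{(T)}-\lambda^{(0)}),\qquad\bar q=\bar\lambda+\frac{\alpha\mu}w\,p^{(T)}.\tag{19}$$

The inner product of the two expressions in (18) is

$$\begin{aligned}\langle q^{(k)},z^{(k)}\rangle={}&\langle\lambda^{(k)},p^{(k)}\rangle+\frac{\|\lambda^{(k)}\|^2-\|\lambda^{(k-1)}\|^2}{2\tau}+\frac\tau2\big(\|p^{(k)}\|^2-\|p^{(k-1)}\|^2\big)\\&+\frac1{2\tau}\big\|\lambda^{(k)}-\lambda^{(k-1)}+\tau(p^{(k)}-p^{(k-1)})\big\|^2.\end{aligned}$$

Dropping the last term and averaging, we obtain

$$\frac1T\sum_k\langle\lambda^{(k)},p^{(k)}\rangle+\frac{\alpha w}2\big(\|\lambda^{(T)}\|^2-\|\lambda^{(0)}\|^2\big)\le\frac1T\sum_k\langle q^{(k)},z^{(k)}\rangle-X.\tag{20}$$

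*Primal estimate.* By (19) and step 4 of the algorithm,

$$(1+\alpha)(z^+,m^+)=(\bar p,\bar m)+\alpha w\,(\lambda^{(T)},1)+\alpha(m-w)\,(\lambda^{(0)},1).\tag{21}$$

In each of the three pairs, the norm of the first entry is at most the second entry. So $\|z^+\|\le m^+$. Also $m^+\ge\mu$, because $\bar m\ge\mu$ and $m\ge\mu$. This proves (8).

For $k\ge1$ we have $m^{(k)}(1-\|\lambda^{(k)}\|)=\mu$, and therefore
$$h(p^{(k)},m^{(k)})=\langle\lambda^{(k)},p^{(k)}\rangle+\tfrac12m^{(k)}\big(1-\|\lambda^{(k)}\|^2\big)\le\langle\lambda^{(k)},p^{(k)}\rangle+\mu.$$
Applying the sublinear function $h$ to (21) gives
$$(1+\alpha)h(z^+,m^+)\le\frac1T\sum_kh(p^{(k)},m^{(k)})+\alpha h(z,m)+\frac{\alpha w}2\big(\|\lambda^{(T)}\|^2-\|\lambda^{(0)}\|^2\big).$$
Together with (20), these two inequalities yield

$$(1+\alpha)h(z^+,m^+)\le\alpha h(z,m)+\frac1T\sum_k\langle q^{(k)},z^{(k)}\rangle+\mu-X.\tag{22}$$

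*Dual estimate.* By convexity of $t\mapsto1/t$,
$$\|\bar\lambda\|\le1-\frac1T\sum_k\frac\mu{m^{(k)}}\le1-\frac\mu{\bar m},\qquad\frac{1+\alpha}{m^+}\le\frac1{\bar m}+\frac\alpha m.$$
Insert $\|p^{(T)}\|\le\frac12(1+\|p^{(T)}\|^2)$ and $1/w=1+1/m$ in (19) to get
$$\|\bar q\|\le1-\frac\mu{\bar m}+\frac{\alpha\mu}2+\frac{\alpha\mu}{2m}+X.$$
Consequently,

$$\begin{aligned}(1+\alpha)\Big(\|V^+\|-1+\frac\mu{2m^+}\Big)&\le\|\bar q\|-1+\alpha(\|V\|-1)+\frac\mu{2\bar m}+\frac{\alpha\mu}{2m}\\&\le\alpha\Big(\|V\|-1+\frac\mu m\Big)_++\frac{\alpha\mu}2+X.\end{aligned}\tag{23}$$

The last expression is nonnegative, so it also bounds the positive part of the first.

*Conclusion.* Add this bound to (22), so that $X$ cancels. Sum over all blocks and add the identity $(1+\alpha)\langle V^+,b\rangle=\langle\bar q,b\rangle+\alpha\langle V,b\rangle$. Since $z^{(k)}+b=By^{(k)}$, we find
$$(1+\alpha)\,\Theta_{\mu/2}(y^+,m^+,V^+)\le\alpha\,\Theta_\mu(y,m,V)+\Big(1+\frac\alpha2\Big)\mu K+\frac1T\sum_k\langle q^{(k)},By^{(k)}\rangle.$$
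By Prop. 2, the last term is at most $\mu K/4$. □

**Proof of Proposition 5.** Partition $\Omega$ by a regular grid of tiles $Q$ of side $\beta$, truncated at the boundary. Let $Q'$ be the set of pixels within distance $\beta$ of $Q$. Each $Q'$ is a rectangle with at most $9\beta^2$ pixels, and each pixel lies in at most nine of them.

Let $G_{Q'}$ be the principal submatrix of $G$ on $Q'$. Its spectrum also lies in $[\sigma,\kappa\sigma]$. Define an approximate inverse $Z$ by
$$(Z\zeta)|_Q:=\big(G_{Q'}^{-1}(\zeta|_{Q'})\big)\big|_Q.$$
Factoring all $G_{Q'}$ costs $O(l^3\sum_Q|Q'|^{3/2})=O(l^3n\beta)$. Each application of $Z$ then costs $O(l^2n\log(2\beta))$.

It remains to bound the error. The scaled Chebyshev polynomial of degree $\beta+1$ provides a polynomial $\psi$ of degree at most $\beta$ with
$$|1-t\psi(t)|\le2\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{\beta}\le2\exp(-2\beta/\sqrt\kappa)\le\frac\delta{4\kappa}\qquad\text{on }[\sigma,\kappa\sigma].$$
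Thus $|\psi(t)-1/t|\le\delta':=\delta/(4\kappa\sigma)$ on this interval.

The blocks of $G^k$ are sums over walks of $k$ steps, each of length at most one. For $k\le\beta$, a walk starting in $Q$ stays in $Q'$. Hence $\psi(G)\zeta$ and $\psi(G_{Q'})(\zeta|_{Q'})$ agree on $Q$, and
$$\|(Z-\psi(G))\zeta\|^2\le\delta'^2\sum_Q\|\zeta|_{Q'}\|^2\le9\delta'^2\|\zeta\|^2.$$
Since also $\|\psi(G)-G^{-1}\|_{\rm op}\le\delta'$, we have $\|Z-G^{-1}\|_{\rm op}\le4\delta'$. For $\zeta=G\xi^*$ this gives
$$\|Z\zeta-\xi^*\|_G\le\kappa\sigma\cdot4\delta'\,\|\xi^*\|_G=\delta\,\|\xi^*\|_G.\qquad\square$$
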